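\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ab}{\operatorname{abs}}
\newcommand{\Ch}{\mathcal T}
\newcommand{\Pc}{\mathcal P}

\title{Fuzzy Differences-in-Differences with Unknown Control Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fuzzy difference-in-differences designs, the Wald-DID, Wald-TC and Wald-CIC estimators recover the effect of a treatment on switchers, provided the researcher can point to groups whose treatment rate is exactly constant. We remove this requirement. Suppose there are $K$ groups with $2m$ observations per group and period, and that in $s\le K/2$ unknown groups the treatment rate moves by at most $\eps$. For bounded outcomes, and in each of the three models, the minimax error for the switchers' average effect is of order
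\[
\min\Big\{1,\ \eps+\frac{\log(eK/s)}{\sqrt{m\,\min\{m,\log(eK)\}}}\Big\}.
\]
The same holds for quantile effects in the changes-in-changes model. One estimator attains this order for all $s$ and $\eps$, without selecting a control group. It comes with a confidence interval of optimal length order that remains valid when no group is stable. Finally, we find the order of separation between stable and unstable groups at which estimating the control group becomes harmless.
\end{abstract}

\section{Introduction}

Difference-in-differences (DID) separates the effect of a treatment from the effect of time by comparing groups. In a fuzzy design, treated and untreated units coexist within groups, and groups differ only in how much their treatment rate moves. De Chaisemartin and D'Haultf\oe uille (2018), henceforth CD, show how to identify the local average treatment effect (LATE) of ``switchers'', the units whose treatment changes. They study three estimands, the Wald-DID, Wald-TC and Wald-CIC, and prove that their sample counterparts are root-$n$ normal (their Theorems 2.1--2.3, 3.1 and 4.1).\footnote{Theorem numbers refer to the February 2017 version of arXiv:1510.01757.} Unless effects are homogeneous across groups, these results need a control group with an exactly stable treatment rate, and the estimators need to know which group this is.

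\medskip
Often, however, the researcher only has a modest sample from each of many groups. In CD's own application, the controls are selected among 284 districts by preliminary tests. CD describe the resulting analysis as tentative, and their conclusion leaves the consequences of this first step as an open problem.

\medskip
We solve this problem, at the level of rates, for a binary treatment and a bounded outcome. We first rewrite the three identification results in a form that does not mention a control group. The effect of time is restricted by one sign inequality per group, and the parameter of interest is a ratio of two averages of absolute values.

\medskip
Our main result, Theorem \ref{thm:main}, then gives the order of the best possible error when the controls are unknown and only nearly stable. Upper and lower bounds match up to constants, for every number of groups and every group size. In particular, uniformly consistent estimation is possible if and only if $\eps\to0$ and $\log(eK/s)/m\to0$. With a fixed number of groups, one of them stable, the root-$n$ rate is attained uniformly, even if other groups are too close to stability to be told apart from it. With many groups this rate is lost, and adding groups helps at most logarithmically. Our estimator and confidence interval use neither $s$ nor $\eps$.

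\medskip
Lastly, we ask when the first step can be ignored. It can if the nonzero changes in treatment rates exceed a large multiple of $\sqrt{\log K/m}$. If they only exceed a small multiple, and $\log(eK)\le m$, no estimator is uniformly root-$n$ consistent as $K$ grows.

\medskip
The closest work is that of CD. Our sign inequality comes from the mixture argument behind their bounds (their Theorem 3.3), which draws on Horowitz and Manski (1995), Imbens and Rubin (1997) and Athey and Imbens (2006). As we recall it, the supplement to their published article also gives a thresholding rule that classifies large groups consistently. Part 1 of Theorem \ref{thm:sep} is a finite-sample form of that idea, and we claim no novelty for it. Nearly stable units serve as controls in de Chaisemartin, D'Haultf\oe uille and Vazquez-Bare (2024), where treatment changes are observed without error. Weighting by the absolute first stage is the principle of the reordered IV estimand of S\l oczy\'nski (2026). Carr (2026) shows that estimating its signs is harmless under a margin condition and a uniformly root-$n$ first stage, neither of which is available here.

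\medskip
Our tools come from the estimation of nonsmooth functionals. Polynomial approximation and moment matching go back to Lepski, Nemirovski and Spokoiny (1999), and our estimator of an absolute value adapts that of Cai and Low (2011). The rates $1/m$ and $1/\sqrt{m\log K}$ arise for binomial mixtures in Tian, Kong and Valiant (2017) and Vinayak et al.\ (2019). We take from Carpentier et al.\ (2021) the idea of inverting a Chebyshev test. They estimate the smallest of many Gaussian means, and obtain a different rate. In our problem the contamination has an unknown sign, may affect all groups but one, and is limited only by first stages that are themselves estimated.

\medskip
Section 2 treats identification, and Section 3 estimation and inference. Section 4 contains extensions and Section 5 concludes. All proofs are in the appendix.

\section{Identification}

\subsection{Framework}

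Let $D$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(D)$. Each unit belongs to a period $T\in\{0,1\}$ and to a group $G$, which takes finitely or countably many values. We write $E_{gt}$ and $P_{gt}$ for expectations and probabilities given $G=g,T=t$. Let
\[
\theta_g=E_{g1}(D)-E_{g0}(D),
\]
and call group $g$ \emph{stable} if $\theta_g=0$. A constant $b\in(0,1/20]$, which may be arbitrarily small, is fixed throughout.

\begin{hyp}\label{h:sel} (Selection)

$D=1\{V\ge \underline v_{GT}\}$, with $V\indep T\,|\,G$ and $G\indep T$.
\end{hyp}

\begin{hyp}\label{h:bd} (Bounded outcomes and first stage)

$Y(0),Y(1)\in[0,1]$, and $\Theta:=E|\theta_G|\ge b$.
\end{hyp}

Let $D(t)=1\{V\ge\underline v_{Gt}\}$, and let $S^*=\{D(0)\ne D(1)\}$ denote the switchers. Let $F_d$ be the cdf of $Y(d)$ given $S^*$ and $T=1$. The parameters of interest are
\[
\Delta^*=E(Y(1)-Y(0)\,|\,S^*,T=1),\qquad \tau_q=F_1^{-1}(q)-F_0^{-1}(q),\quad q\in(0,1).
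\]
We consider the three models of CD.

\begin{hyp}\label{h:mod} (Effect of time)

One of the following holds, and the researcher specifies which.
\begin{description}
\item[DID.] $E_{g1}Y(0)-E_{g0}Y(0)$ is the same for all $g$, and $E_{gt}(Y(1)-Y(0)|D(0)=1)$ is the same for $t=0$ and $t=1$.
\item[TC.] For $d\in\{0,1\}$, $E_{g1}(Y(d)|D(0)=d)-E_{g0}(Y(d)|D(0)=d)$ is the same for all $g$ for which it is defined.
\item[CIC.] For $d\in\{0,1\}$, $Y(d)=h_d(U_d,T)$, with $h_d(\cdot,t)$ strictly increasing on $\mathbb R$ and $U_d\indep T\,|\,G,D(0)$. The measure $P_{g0}(Y\in\cdot\,,D=d)$ has a density $p_{dg}\le1/b$.
\end{description}
\end{hyp}

A group is informative about the effect of time only under an overlap condition. We call $g$ \emph{regular} if $b\le E_{g0}(D)\le1-b$ in the TC model, and if $p_{0g},p_{1g}\ge b$ on $[0,1]$ in the CIC model. In the DID model every group is regular.

\subsection{The absolute Wald estimands}

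Each model reduces to \emph{elementary problems}, with a scalar target $\mu\in[0,1]$ and a scalar candidate $x\in[0,1]$ for the effect of time. Let $(Y^0,D^0)$ and $(Y^1,D^1)$ be draws from periods 0 and 1 of the same group, and let $\sigma_d=2d-1$. The problems are listed below, for $d\in\{0,1\}$ and $z\in[0,1]$.
\[
\begin{array}{lll}
\hline
\text{Problem}&A(x)&\mu\\ \hline
\text{DID}&[Y^1-Y^0-(2x-1)+D^1-D^0]/2&(1+\Delta^*)/2\\[2pt]
\text{TC},\ d&\sigma_d[Y^11\{D^1=d\}-(Y^0+2x-1)1\{D^0=d\}]&E(Y(d)|S^*,T=1)\\[2pt]
\text{CIC},\ (d,z)&\sigma_d[1\{Y^1\le z,D^1=d\}-1\{Y^0\le x,D^0=d\}]&F_d(z)\\ \hline
\end{array}
\]
Let $B(x)=D^1-D^0-A(x)$. Both $A(x)$ and $B(x)$ lie in $[-2,2]$. Denote their means in group $g$ by $u_g(x)$ and $v_g(x)=\theta_g-u_g(x)$, and define
\[
W(x)=\frac{E|u_G(x)|}{E|\theta_G|},\qquad
\mathcal X_0=\{x\in[0,1]:\ u_g(x)v_g(x)\ge0\text{ for all }g\}.
\]

\begin{thm}\label{thm:id}
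Let Assumptions \ref{h:sel}--\ref{h:mod} hold. In each elementary problem:
\begin{enumerate}
\item There is $x_0\in\mathcal X_0$ such that $W(x_0)=\mu$.
\item Every $x\in\mathcal X_0$ satisfies $|W(x)-\mu|\le b^{-3}\inf\{|\theta_g|:g\text{ regular}\}$.
\end{enumerate}
In particular, if this infimum is zero then $\Delta^*$ is identified, and so is $\tau_q$ in the CIC model.
\end{thm}

At the true effect of time $x_0$, the corrected change $u_g(x_0)$ is due to switchers alone. It must therefore lie between $0$ and $\theta_g$, which is what $u_gv_g\ge0$ says. Stable groups turn this inequality into an equation, but one does not have to know which they are. With infinitely many groups, none of them needs to be exactly stable.

\section{Estimation and inference}

\begin{hyp}\label{h:samp} (Sampling)

$G$ is uniform on $\{1,\dots,K\}$, with $K\ge2$. We observe $2m$ i.i.d.\ draws of $(Y,D)$ in each group and period, with $m\ge2$. These $2K$ samples are independent.
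\end{hyp}

\begin{hyp}\label{h:near} (Nearly stable groups)

At least $s$ groups are regular and satisfy $|\theta_g|\le\eps$.
\end{hyp}

\begin{hyp}\label{h:q} (Regularity for quantile effects)

$F_0$ and $F_1$ have densities that are at least $b$ on $[0,1]$.
\end{hyp}

The sample size is $n=4Km$. For a given model, let $\Pc$ be the set of distributions satisfying Assumptions \ref{h:sel}--\ref{h:samp}. Let $\Pc(s,\eps)$ be the subset that also satisfies Assumption \ref{h:near}. Statements about $\tau_q$ refer to the CIC model, with Assumption \ref{h:q} added to these sets.

\subsection{The estimators}

Let
\[
\ell=\min\{m,\log(eK)\},\qquad r=\frac1{\sqrt{m\ell}},\qquad w=8\ell r,\qquad L=\lceil\ell/8\rceil,\qquad \eta=w/\ell^3,
\]
and let $\mathcal X=\{0,\eta,2\eta,\dots\}\cap[0,1]$. Note that $2L\le m$.

In each group, pair the $i$th observations of the two periods. The first $m$ pairs form the pilot sample and the last $m$ the main sample. From the main sample, take $2L$ disjoint blocks of size $\lfloor m/(2L)\rfloor$. For a function $Z$ of a pair, let $\widetilde Z_g$, $\overline Z_g$ and $\overline Z_{g,j}$ be its averages over the pilot sample, the main sample and block $j$.

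For a polynomial $p(y)=\sum_{i=0}^kc_iy^i$, let
\[
p\langle X_1,\dots,X_k\rangle=\sum_{i=0}^kc_iX_1\cdots X_i.
\]
This is unbiased for $p(y)$ when the $X_j$ are independent with mean $y$. Let $\Ch_k$ be the Chebyshev polynomial of degree $k$.

\medskip
We first estimate the numerator and the denominator of $W(x)$. Let
\begin{align*}
Q(y)&=\frac2\pi+\frac4\pi\sum_{k=1}^L\frac{(-1)^{k+1}}{4k^2-1}\Ch_{2k}(y),\\
\ab_g(Z)&=\begin{cases}\sgn(\widetilde Z_g)\,\overline Z_g&\text{if }|\widetilde Z_g|>w,\\
2w\,Q\langle\overline Z_{g,1}/(2w),\dots,\overline Z_{g,2L}/(2w)\rangle&\text{otherwise.}\end{cases}
\end{align*}
The polynomial $Q$ is the truncated Chebyshev series of $|y|$. Set
\[
\widehat N(x)=\frac1K\sum_g\ab_g(A(x)),\qquad \widehat\Theta=\frac1K\sum_g\ab_g(D^1-D^0).
\]

Next, we test whether $x\in\mathcal X_0$. Let $\chi(u,v)=\min(|u|,|v|)1\{uv<0\}$, the sup-norm distance from $(u,v)$ to the set $\{uv\ge0\}$. Omitting the argument $x$ of $A$ and $B$, define
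\begin{align*}
M(x)&=\max_g\chi(\widetilde A_g,\widetilde B_g),\qquad X_{gj}=1-\overline A_{g,2j-1}\overline B_{g,2j}/(10w)^2,\\
\Xi_g(x)&=1\{\max(|\widetilde A_g|,|\widetilde B_g|)\le9w\}\,\Ch_L\langle X_{g1},\dots,X_{gL}\rangle,\qquad \Xi(x)=\frac1K\sum_g\Xi_g(x).
\end{align*}
We say that $x$ is \emph{rejected} if $M(x)>2w$ or $\Xi(x)>3$. Let
\[
J(x)=\max\{M(x),w\}\,1\{x\text{ is rejected}\},
\]
and let $\widehat x$ be the smallest minimizer of $J$ on $\mathcal X$. The estimator $\widehat\mu$ is the projection of $\widehat N(\widehat x)/\widehat\Theta$ on $[0,1]$, with $\widehat\mu=0$ if $\widehat\Theta\le0$. We measure the uncertainty about $x_0$ by
\[
\widehat R=\max_{x\in\mathcal X}\big(|x-\widehat x|-8J(x)/b\big)_+.
\]

Finally, we combine the elementary problems:
\[
\begin{array}{lll}
\text{DID:}&\widehat\Delta=2\widehat\mu-1,&\widehat R_\Delta=2\widehat R;\\[2pt]
\text{TC:}&\widehat\Delta=\widehat\mu_1-\widehat\mu_0,&\widehat R_\Delta=\widehat R_0+\widehat R_1;\\[2pt]
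\text{CIC:}&\widehat\Delta=\int_0^1(\widehat\mu_{0,z}-\widehat\mu_{1,z})\,dz,&\widehat R_\Delta=\int_0^1(\widehat R_{0,z}+\widehat R_{1,z})\,dz.
\end{array}
\]
In the CIC model we also let $\widehat\tau_q=\int_0^1(1\{\widehat\mu_{1,z}<q\}-1\{\widehat\mu_{0,z}<q\})\,dz$. All integrands are step functions of $z$. The point estimators depend on none of $s$, $\eps$ and $b$.

\subsection{The optimal rate}

Let
\[
\rho=\min\{1,\ \eps+r\log(eK/s)\}.
\]

\begin{thm}\label{thm:main}
There are positive constants $c,C,C_0$, depending only on $b$, such that the following holds in each of the three models, for all $K,m\ge2$, $s\in\{1,\dots,K\}$, $\eps\in[0,1]$ and $q,\alpha\in(0,1)$.
\begin{enumerate}
\item On $\Pc(s,\eps)$, $E|\widehat\Delta-\Delta^*|\le C\rho$ and $E|\widehat\tau_q-\tau_q|\le C\rho$.
\item The interval
\[
\big[\widehat\Delta\pm C_0(\widehat R_\Delta+r/\sqrt\alpha)\big]\cap[-1,1]
\]
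contains $\Delta^*$ with probability at least $1-\alpha$ under every distribution in $\Pc$. On $\Pc(s,\eps)$, its expected length is at most $C\rho/\sqrt\alpha$.
\item If $s\le K/2$, all estimators $\widetilde\Delta$ and $\widetilde\tau$ satisfy
\[
\sup_{\Pc(s,\eps)}P\big(|\widetilde\Delta-\Delta^*|\ge c\rho\big)\ge\frac18,\qquad
\sup_{\Pc(s,\eps)}P\big(|\widetilde\tau-\tau_q|\ge cq(1-q)\rho\big)\ge\frac18.
\]
Moreover, every interval with $95\%$ coverage of $\Delta^*$ on $\Pc(s,\eps)$ has worst-case expected length at least $c\rho$ on this set.
\end{enumerate}
\end{thm}

When some groups are exactly stable ($\eps=0$ and $s\le K/2$), the theorem gives the following orders.
\begin{center}
\begin{tabular}{ll}
\hline\hline
Design&Minimax error\\ \hline
$K$ fixed&$1/\sqrt n$\\
$s$ proportional to $K$, $\log K\le m$&$1/\sqrt{m\log K}$\\
$s$ proportional to $K$, $\log K>m$&$1/m$\\
$s\le K^{a}$ for a fixed $a<1$&$\min\{1,\sqrt{\log K/m}\}$\\
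\hline\hline
\end{tabular}
\end{center}
The first line extends the rate in CD's Theorem 4.1 to an unknown control group. The third shows that groups of bounded size rule out uniform consistency, however many of them are observed.

\medskip
Part 1 holds for all $(s,\eps)$ at once. Thus, if all groups are regular and $|\theta|_{(s)}$ is the $s$th smallest $|\theta_g|$, the error is at most
\[
C\min_s\big\{|\theta|_{(s)}+r\log(eK/s)\big\}.
\]
For instance, when $\theta_g=g/(2K)$ no group is stable, yet $s=\lceil Kr\rceil$ gives an error of order at most $1/K+r\log(e/r)$. By Part 2, the researcher does not have to take the existence of controls on faith. Assumption \ref{h:near} affects the length of the interval but not its coverage.

\medskip
The intuition for the rate is as follows. At distance $h$ from $x_0$, a stable regular group has $u_gv_g$ of order $-h^2$. The statistic $M$ detects this in a single group once $h$ is a large multiple of $w$. The statistic $\Xi$ detects smaller violations by accumulating them. The polynomial $\Ch_L$ is bounded by one for groups in the window that obey the sign inequality, but is at least of order $\exp(cLh/w)$ for the stable groups. These groups dominate the average when $(s/K)\exp(cLh/w)$ is large, that is, when $h$ is a large multiple of $r\log(eK/s)$. The lower bound uses the fact that no bounded polynomial of comparable degree grows much faster.

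\section{Extensions}

\subsection{Well-separated groups}

CD pool groups into three ``supergroups'' according to $\sgn(\theta_g)$. A natural estimate of this sign is $\widehat G^*_g=\sgn(\widehat\theta_g)1\{|\widehat\theta_g|\ge t\}$, where $\widehat\theta_g$ is the sample change in the treatment rate. Let $\Pc_\kappa$ be the subset of $\Pc$ where at least $K/2$ groups are regular and stable, and where every nonzero $\theta_g$ satisfies $|\theta_g|\ge\kappa$.

\begin{thm}\label{thm:sep}
In each of the three models:
\begin{enumerate}
\item If $0<t\le\kappa/2$, then on $\Pc_\kappa$, $P(\widehat G^*_g=\sgn(\theta_g)\text{ for all }g)\ge1-2Ke^{-mt^2}$.
\item If $\kappa\le\sqrt{\ell/m}/800$, every estimator satisfies
\[
\sup_{\Pc_\kappa}P\big(\sqrt n\,|\widetilde\Delta-\Delta^*|\ge cK^{1/4}\big)\ge1/8
\]
for an absolute constant $c>0$.
\end{enumerate}
\end{thm}

Suppose that $m\kappa^2-4\log K\to\infty$ and $t=\kappa/2$. Then, with probability tending to one, CD's estimators are the same with estimated and with true supergroups, so the first step can be ignored. Part 2 shows that this order of separation cannot be reduced when $\log(eK)\le m$ and $K\to\infty$. By contrast, with known supergroups the Wald-DID and Wald-TC estimators are root-$n$ consistent on $\Pc_\kappa$ for every $\kappa$, since they are smooth functions of averages of bounded variables.

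\subsection{Other extensions}

Parts 1 and 2 of Theorem \ref{thm:main} remain true with known group probabilities $P(G=g)\le1/(bK)$. One uses these probabilities as weights in $\widehat N$ and $\widehat\Theta$, which only changes the constant in \eqref{eq:N} below. They also remain true if the two members of a pair are dependent, as with panel data, because their proofs only use independence across pairs. Cells with more than $2m$ observations can be subsampled.

\section{Conclusion}

Switchers' average and quantile effects can be estimated in fuzzy designs without a known or exactly stable control group, and without assuming homogeneous effects across groups. We have determined the order of the resulting loss in precision. With many groups the loss is large, so intervals of length $O(n^{-1/2})$ cannot be uniformly valid without a further restriction, such as separation.

\medskip
Our results concern rates. We have not optimized the constants, and the value of $C_0$ implied by the proof is too conservative for applied work. We also do not cover ordered treatments or group-level shocks, and the lower bound is proved only for $s\le K/2$.

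\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Athey, S.\ and G.\ Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.
\item Cai, T.\ and M.\ Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
\item Carpentier, A., S.\ Delattre, E.\ Roquain and N.\ Verzelen (2021). Estimating minimum effect with outlier selection. \emph{Annals of Statistics} 49. arXiv:1809.08330.
\item Carr, T.\ (2026). Estimating local average treatment effects under weak monotonicity. arXiv:2612.20223.
\item de Chaisemartin, C.\ and X.\ D'Haultf\oe uille (2018). Fuzzy differences-in-differences. \emph{Review of Economic Studies} 85. arXiv:1510.01757.
\item de Chaisemartin, C., X.\ D'Haultf\oe uille and G.\ Vazquez-Bare (2024). Difference-in-difference estimators with continuous treatments and no stayers. \emph{AEA Papers and Proceedings} 114.
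\item Horowitz, J.\ and C.\ Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63.
\item Imbens, G.\ and D.\ Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64.
\item Lepski, O., A.\ Nemirovski and V.\ Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item S\l oczy\'nski, T.\ (2026). When should we (not) interpret linear IV estimands as LATE? arXiv:2011.06695.
\item Tian, K., W.\ Kong and G.\ Valiant (2017). Learning populations of parameters. arXiv:1709.02707.
\item Vinayak, R., W.\ Kong, G.\ Valiant and S.\ Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
\end{description}}

\appendix
\section*{Main proofs}

Below, $c$ and $C$ are positive constants that depend only on $b$ and may change from line to line. ``For large $\ell$'' means for $\ell$ above such a constant. We write $\|X\|_p=(E|X|^p)^{1/p}$. We repeatedly use $\ell\ge1$, $K\ge e^{\ell-1}$, $w=8\ell r$, and the boundedness of $\ell^ke^{-c\ell}$ for fixed $k$.

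\subsection*{Theorem \ref{thm:id}}

\textbf{Proof of 1}

\medskip
By Assumption \ref{h:sel}, the law of $(D(0),D(1))$ in group $g$ is the same in both periods, and $D(1)-D(0)=\sgn(\theta_g)1\{S^*\}$ almost surely. Hence $P_{g1}(S^*)=|\theta_g|$ and, for bounded $\phi$,
\begin{equation}\label{eq:mix}
\sigma_d\big\{E_{g1}[\phi(Y)1\{D=d\}]-E_{g1}[\phi(Y(d))1\{D(0)=d\}]\big\}=\theta_gE_{g1}[\phi(Y(d))|S^*].
\end{equation}
Let $\mu_g\in[0,1]$ be defined as $\mu$, but within group $g$, with an arbitrary value if $\theta_g=0$. We show that $u_g(x_0)=\theta_g\mu_g$ for some $x_0\in[0,1]$ common to all groups.

\emph{DID.} Let $2x_0-1\in[-1,1]$ be the common trend of $Y(0)$. Write $Y=Y(0)+(Y(1)-Y(0))D(T)$. Since $E_{gt}[(Y(1)-Y(0))D(0)]$ does not depend on $t$,
\[
E_{g1}Y-E_{g0}Y=2x_0-1+\theta_gE_{g1}(Y(1)-Y(0)|S^*).
\]
This is the claim.

\emph{TC.} Let $2x_0-1\in[-1,1]$ be the common conditional trend of $Y(d)$, or $0$ if it is defined in no group. Then
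\[
E_{g1}[Y(d)1\{D(0)=d\}]=E_{g0}[(Y+2x_0-1)1\{D=d\}],
\]
and we apply \eqref{eq:mix} with $\phi(y)=y$.

\emph{CIC.} Let $\mathcal U=\{u:h_d(u,1)\le z\}$ and $x_1=\sup_{u\in\mathcal U}h_d(u,0)\in[-\infty,\infty]$. By monotonicity,
\[
\{h_d(U_d,0)<x_1\}\subset\{U_d\in\mathcal U\}\subset\{h_d(U_d,0)\le x_1\}.
\]
Let $x_0$ be the projection of $x_1$ on $[0,1]$. The law of $(U_d,D(0))$ in group $g$ does not depend on time, and period-0 outcomes have a density on $[0,1]$. Therefore
\[
P_{g1}(Y(d)\le z,D(0)=d)=P_{g0}(U_d\in\mathcal U,D=d)=P_{g0}(Y\le x_0,D=d),
\]
and we apply \eqref{eq:mix} with $\phi(y)=1\{y\le z\}$.

In all cases $u_g(x_0)v_g(x_0)=\theta_g^2\mu_g(1-\mu_g)\ge0$. As $G\indep T$, we have $P(G=g|S^*,T=1)=P(G=g)|\theta_g|/\Theta$. Thus $\mu=E(|\theta_G|\mu_G)/\Theta=W(x_0)$.

\medskip
\noindent\textbf{Proof of 2}

\medskip
The function $u_g$ is monotone and absolutely continuous. Its slope has modulus $1$, $2P_{g0}(D=d)$ and $p_{dg}(x)$ in the three models respectively. Hence
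\begin{equation}\label{eq:slope}
\begin{aligned}
|u_g(x)-u_g(x_0)|&\le|x-x_0|/b&&\text{for all }g,\\
|u_g(x)-u_g(x_0)|&\ge b|x-x_0|&&\text{for regular }g.
\end{aligned}
\end{equation}
If $x\in\mathcal X_0$, both $u_g(x)$ and $u_g(x_0)$ lie between $0$ and $\theta_g$. So $|x-x_0|\le|\theta_g|/b$ for every regular $g$. Finally, $|W(x)-W(x_0)|\le|x-x_0|/b^2$. $_\Box$

\subsection*{Theorem \ref{thm:main}, Parts 1 and 2}

Fix a distribution in $\Pc$ and an elementary problem. Let $Z\in[-2,2]$ be a function of a pair, with mean $y$ in group $g$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
P(|\widetilde Z_g-y|\ge tw)\le2e^{-8\ell t^2},\qquad t\ge0.
\end{equation}
An average of $k$ copies of $Z$ has fourth central moment at most $64/k^2$. Blocks have size at least $m/(4L)$, so
\begin{equation}\label{eq:block}
\|\overline Z_{g,j}-y\|_4\le\sqrt{32L/m}\le w,\qquad\|\overline Z_g-y\|_4\le w.
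\end{equation}
Let $|p|$ be the sum of the absolute values of the coefficients of $p$. If the $X_j$ are independent, $\|X_j\|_4\le\lambda$ and $\lambda\ge1$, then
\begin{equation}\label{eq:poly}
\|p\langle X_1,\dots,X_k\rangle\|_4\le|p|\lambda^k.
\end{equation}
The recursion $\Ch_{k+1}(y)=2y\Ch_k(y)-\Ch_{k-1}(y)$ gives $|\Ch_k|\le3^k$, hence $|Q|\le2\cdot9^L$. Summing the tail of the Chebyshev series shows that $Q$ is within $2/(\pi(2L+1))$ of the absolute value on $[-1,1]$. Lastly, $2L\le\ell/4+2$ and $\log(3t)\le1.1t^2$ for $t\ge1$, so
\begin{equation}\label{eq:growth}
4.5^{2L}\le Ce^{0.4\ell},\qquad(3t)^{2L}\le Ce^{0.4\ell t^2}\quad(t\ge1).
\end{equation}

\begin{lem}\label{lem:abs}
Let $e=\ab_g(Z)-|y|$. Then $|Ee|\le Cr$ and $\|e\|_4\le Cw\exp(0.4\ell)$.
\end{lem}

\noindent\textbf{Proof.} Let $t=|y|/w$ and $I=1\{|\widetilde Z_g|\le w\}$. Write $e=e_1+e_2+e_3$, where
\begin{align*}
e_1&=I\,(2wQ\langle\cdots\rangle-|y|),\\
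e_2&=(1-I)\sgn(\widetilde Z_g)(\overline Z_g-y),\\
e_3&=(1-I)(\sgn(\widetilde Z_g)y-|y|).
\end{align*}
The pilot and main samples are independent, so $Ee_2=0$ and $\|e_2\|_4\le w$. Next, $|e_3|\le2tw$, and $e_3\ne0$ requires $|\widetilde Z_g-y|\ge(1+t)w$. By \eqref{eq:hoef}, $\|e_3\|_4\le Cwe^{-\ell}\le Cr$.

If $t\le2$, the approximation bound for $Q$ gives $|Ee_1|\le Cw/L\le Cr$. Also, \eqref{eq:poly} with $\lambda=3/2$ and \eqref{eq:growth} give $\|e_1\|_4\le Cwe^{0.4\ell}$.

If $t>2$, then $P(I=1)\le2e^{-8\ell(t-1)^2}\le2e^{-2\ell t^2}$. Independence and \eqref{eq:poly} with $\lambda=t$ give
\[
\|e_1\|_4\le Cwe^{-\ell t^2/2}(3t)^{2L}\le Cwe^{-0.1\ell t^2}\le Cr.\quad{}_\Box
\]

Let $N(x)=K^{-1}\sum_g|u_g(x)|$. An average of $K$ independent centered variables has $\|\cdot\|_4$ norm at most $3^{1/4}K^{-1/2}$ times the largest individual norm. Lemma \ref{lem:abs} thus yields, for each $x$,
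\begin{equation}\label{eq:N}
|E\widehat N(x)-N(x)|\le Cr,\qquad\|\widehat N(x)-E\widehat N(x)\|_4\le Cwe^{-0.1\ell}\le C\eta.
\end{equation}
Likewise, $\|\widehat\Theta-\Theta\|_2\le Cr$. Let $\rho_0=\eps+r\log(eK/s)$, so that $\rho_0\ge r$.

\begin{lem}\label{lem:test}
Let $x\in[0,1]$ and $h=|x-x_0|$.
\begin{enumerate}
\item[(a)] If $h\le\eta$, then $\|J(x)\|_2\le Cr$.
\item[(b)] If Assumption \ref{h:near} holds and $h\ge C_1\rho_0$, with $C_1=10240/b$, then
\[
P(J(x)<bh/8)\le C\exp\{-c\ell(1+h^2/w^2)\}.
\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} We omit the argument $x$. Let $t_g=\max(|u_g|,|v_g|)/(10w)$ and $\chi_g=\chi(u_g,v_g)$. Let $\pi_g$ be the probability that the indicator in $\Xi_g$ equals one. By independence,
\begin{equation}\label{eq:mean}
E\Xi_g=\pi_g\,\Ch_L\big(1-u_gv_g/(10w)^2\big).
\end{equation}
By \eqref{eq:block}, $\|X_{gj}\|_4\le1+(t_g+0.1)^2\le3\max(1,t_g)^2$. Hence \eqref{eq:poly} gives
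\[
\|\Xi_g\|_4\le\pi_g^{1/4}\big(3\max(1,t_g)\big)^{2L}.
\]
If $t_g\le1$, this is at most $Ce^{0.4\ell}$. If $t_g>1$, then $\pi_g\le2e^{-8\ell(10t_g-9)^2}\le2e^{-8\ell t_g^2}$, so it is at most $Ce^{-1.6\ell}$. Consequently,
\begin{equation}\label{eq:var}
\operatorname{Var}(\Xi)\le Ce^{0.8\ell}/K\le Ce^{-\ell/5}.
\end{equation}
Moreover, for large $\ell$, $|E\Xi_g|\le1$ whenever $t_g>1$. When $t_g\le1$, the argument of $\Ch_L$ in \eqref{eq:mean} is nonnegative, so $E\Xi_g\ge-1$.

\medskip
(a) By Theorem \ref{thm:id} and \eqref{eq:slope}, $\chi_g\le\eta/b$ for all $g$. Let
\[
\Upsilon=\max_g\max(|\widetilde A_g-u_g|,|\widetilde B_g-v_g|).
\]
For $t\ge1$ we have $P(\Upsilon>tw)\le4e^{-7\ell t^2}$. If $\ell=\log(eK)$, this follows from \eqref{eq:hoef} and a union bound. If $\ell=m$, it holds because $\Upsilon\le4<8=w$. As $\chi$ is 1-Lipschitz, $M\le\eta/b+\Upsilon$, so $\|\max(M,w)\|_4\le Cw$. This proves (a) when $\ell$ is bounded, since then $w\le Cr$.

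For large $\ell$, $\eta/b\le w$, so $P(M>2w)\le4e^{-7\ell}$. If $t_g\le1$, then $u_gv_g\ge-10w\eta/b$, and the argument in \eqref{eq:mean} lies in $[0,1+1/(10b\ell^3)]$. Recall that $|\Ch_L(y)|\le1$ on $[0,1]$ and that $\Ch_L(1+y)\le\exp(L\sqrt{2y})$ for $y\ge0$. Thus $E\Xi_g\le2$ for all $g$ when $\ell$ is large. By \eqref{eq:var}, $x$ is rejected with probability at most $Ce^{-\ell/5}$. The Cauchy--Schwarz inequality gives $\|J\|_2\le Cwe^{-\ell/20}\le Cr$.

\medskip
(b) Let $\mathcal G_0$ be a set of $s$ groups as in Assumption \ref{h:near}. For $g\in\mathcal G_0$, both $|u_g(x_0)|$ and $|v_g(x_0)|$ are at most $\eps$. From $x_0$ to $x$, $u_g$ and $v_g$ move in opposite directions by the same amount $\xi_g\ge bh\ge3\eps$. At $x$ they therefore have opposite signs, with moduli in $[2\xi_g/3,4\xi_g/3]$. Hence
\begin{equation}\label{eq:viol}
\chi_g\ge bh/2,\qquad\max(|u_g|,|v_g|)\le2\chi_g,\qquad-u_gv_g\ge\chi_g^2.
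\end{equation}

Suppose first that $\chi_g>4w$ for some $g\in\mathcal G_0$. By \eqref{eq:hoef}, $M>\chi_g/2$ except with probability at most $4\exp(-2\ell\chi_g^2/w^2)$. When $M>\chi_g/2$, $x$ is rejected and $J\ge bh/4$. The claim follows because $\chi_g\ge\max(4w,bh/2)$.

Suppose now that $\chi_g\le4w$ for all $g\in\mathcal G_0$. Then $h\le8w/b$, so rejection implies $J\ge w\ge bh/8$, and $h/w$ is bounded. It suffices to show that $P(\Xi\le3)\le Ce^{-\ell/5}$ for large $\ell$. For $g\in\mathcal G_0$, \eqref{eq:viol} gives $\max(|u_g|,|v_g|)\le8w$, so $\pi_g\ge1-4e^{-8\ell}\ge1/2$. For $y\in[0,1]$,
\[
\Ch_L(1+y^2)\ge\tfrac12\big(1+y^2+\sqrt{2y^2+y^4}\big)^L\ge\tfrac12(1+y)^L\ge\tfrac12e^{Ly/2}.
\]
Take $y=\chi_g/(10w)$, and use $L\ge\ell/8$ and the monotonicity of $\Ch_L$ on $[1,\infty)$. We obtain
\[
E\Xi_g\ge\tfrac14\exp\Big(\frac{bh}{2560\,r}\Big)\ge\tfrac14(eK/s)^4\ge13K/s.
\]
All other groups have $E\Xi_g\ge-1$. Hence $E\Xi\ge12$, and \eqref{eq:var} gives the claim. $_\Box$

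\medskip
\noindent\textbf{Error in an elementary problem}

\medskip
Let $x^*\in\mathcal X$ satisfy $|x^*-x_0|\le\eta$, and define
\[
\Gamma=\max_{x\in\mathcal X}\big(|\widehat N(x)-N(x)|-|x-x_0|\big)_+,\qquad
\Lambda=\max_{x\in\mathcal X}\big(|x-x_0|-8J(x)/b\big)_+.
\]
For each integer $j\ge0$, at most two grid points have $|x-x_0|\in[j\eta,(j+1)\eta)$. Also $(|y|-h)_+^2\le\min(y^2,y^4/h^2)$. Bounding the maximum by a sum and using \eqref{eq:N},
\[
E\Gamma^2\le Cr^2+C\eta^2\Big(1+\sum_{j\ge1}j^{-2}\Big)\le Cr^2.
\]
Considering separately the cases $|\widehat\Theta-\Theta|\le\Theta/2$ and $|\widehat\Theta-\Theta|>\Theta/2$, we get
\begin{align*}
|\widehat\mu-\mu|&\le\frac2b\big(|\widehat N(\widehat x)-N(x_0)|+|\widehat\Theta-\Theta|\big)\\
&\le\frac2b\Big(\Gamma+\frac2b|\widehat x-x_0|+|\widehat\Theta-\Theta|\Big),
\end{align*}
where the second line uses \eqref{eq:slope}. By the definition of $\widehat R$, $|\widehat x-x_0|\le\eta+\widehat R+8J(x^*)/b$. Lemma \ref{lem:test}(a) then gives
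\begin{equation}\label{eq:honest}
\big\|\big(|\widehat\mu-\mu|-4\widehat R/b^2\big)_+\big\|_2\le Cr\qquad\text{on }\Pc.
\end{equation}

Now let Assumption \ref{h:near} hold. At most $2(\ell^3+1)$ grid points have $|x-x_0|\in[jw,(j+1)w)$. By Lemma \ref{lem:test}(b),
\[
E\Lambda^2\le(C_1\rho_0)^2+C\ell^3w^2\sum_{j\ge0}(j+1)^2e^{-c\ell(1+j^2)}\le C\rho_0^2.
\]
Since $J(\widehat x)\le J(x^*)$, we have $|\widehat x-x_0|\le\Lambda+8J(x^*)/b$. The triangle inequality gives $\widehat R\le\Lambda+|\widehat x-x_0|$. With Lemma \ref{lem:test}(a) and \eqref{eq:honest}, this yields
\begin{equation}\label{eq:rate}
\|\widehat R\|_2+\|\widehat\mu-\mu\|_2\le C\rho_0\qquad\text{on }\Pc(s,\eps).
\end{equation}

\medskip
\noindent\textbf{Proof of 1 and 2}

\medskip
The constants in \eqref{eq:honest} and \eqref{eq:rate} do not depend on $(d,z)$. By Minkowski's inequality, both displays hold with $(\widehat\Delta,\Delta^*,\widehat R_\Delta)$ in place of $(\widehat\mu,\mu,\widehat R)$. Coverage follows from the first by Markov's inequality, for $C_0$ large enough. The bounds on the error of $\widehat\Delta$ and on the length follow from the second.

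For quantiles, let $z_d=F_d^{-1}(q)=\int_0^11\{F_d(z)<q\}dz$. By Assumption \ref{h:q}, $|F_d(z)-q|\ge b|z-z_d|$ on $[0,1]$. Hence \eqref{eq:rate} gives
\begin{align*}
E\Big|\int_0^11\{\widehat\mu_{d,z}<q\}dz-z_d\Big|
&\le\int_0^1P\big(|\widehat\mu_{d,z}-F_d(z)|\ge b|z-z_d|\big)dz\\
&\le\int_0^1\min\Big\{1,\frac{C\rho_0^2}{(z-z_d)^2}\Big\}dz\le C\rho_0.
\end{align*}
All errors and lengths are at most $2$, so $\rho_0$ can be replaced by $\rho=\min(1,\rho_0)$. $_\Box$

\subsection*{Theorem \ref{thm:main}, Part 3}

\textbf{A family contained in all three models}

\medskip
For $|\beta|\le1/2$, let $f_\beta(y)=1+\beta(2y-1)$ on $[0,1]$. This density lies in $[1/2,3/2]$, has mean $1/2+\beta/6$, and has cdf $\Phi_\beta(y)=y-\beta y(1-y)$. Take parameters $\gamma$ and $(\theta_g,a_g)_{g\le K}$ such that
\begin{equation}\label{eq:adm}
|\gamma|,\ |a_g|,\ |\theta_g|\le1/4,\qquad|a_g-\gamma|\le|\theta_g|/2.
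\end{equation}
In group $g$, let $V$ be uniform on $[0,1]$ and $D(t)=1\{V\ge1/2-t\theta_g\}$. If $\theta_g\ne0$, let
\[
\beta_{dg}=a_g+\sigma_d\frac{a_g-\gamma}{2\theta_g}\in[-1/2,1/2].
\]
Given $V$, let $Y^*(0)$ and $Y^*(1)$ be independent, with the following density for $Y^*(d)$:
\begin{itemize}
\item $f_{\beta_{dg}}$ for switchers;
\item $(f_\gamma/2-|\theta_g|f_{\beta_{dg}})/(1/2-|\theta_g|)$ for the non-switchers who have the same $D(0)$ as the switchers;
\item $f_\gamma$ for all other units, and for all units if $\theta_g=0$.
\end{itemize}
The second function is a density because $f_\gamma\ge3/4$ and $|\theta_g|f_{\beta_{dg}}\le3/8$. Let $(V,Y^*(0),Y^*(1))$ be independent of $T$ given $G$. Set $U_d=\Phi_\gamma(Y^*(d))$, and let $Y(d)$ equal $U_d$ in period 0 and $Y^*(d)=\Phi_\gamma^{-1}(U_d)$ in period 1.

Given $(G,D(0),T)$, $Y^*(d)$ has density $f_\gamma$, so $U_d$ is uniform. The CIC model therefore holds, with $\Phi_\gamma^{-1}$ extended by the identity outside $[0,1]$. Given $(G,D(0))$, both potential outcomes have trend $\gamma/6$, so the DID and TC models hold too.

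In period 0, $D$ is a fair coin and $Y$ is an independent uniform variable. All groups are thus regular. In period 1, the density of $Y$ on $\{D=d\}$ is
\[
f_\gamma/2+\sigma_d\theta_gf_{\beta_{dg}}=(1/2+\sigma_d\theta_g)f_{a_g}.
\]
So $D$ is Bernoulli$(1/2+\theta_g)$, and $Y$ is independent of $D$ with density $f_{a_g}$. In particular, given $(\theta_g,a_g)_g$, the law of the data does not depend on $\gamma$.

We have $F_d=\Phi_{\beta_d}$ with $\beta_d=\sum_g|\theta_g|\beta_{dg}/\sum_g|\theta_g|$, so Assumption \ref{h:q} holds. Let
\[
\psi=\beta_1-\beta_0=\frac{\sum_g\sgn(\theta_g)(a_g-\gamma)}{\sum_g|\theta_g|}.
\]
Then $\Delta^*=\psi/6$. The derivative of $y=\Phi_\beta^{-1}(q)$ in $\beta$ is $y(1-y)/f_\beta(y)$. It is at least $q(1-q)/4$, because $y\ge2q/3$ and $1-y\ge2(1-q)/3$. Hence $\tau_q$ has the sign of $\psi$, and $|\tau_q|\ge q(1-q)|\psi|/4$.

\medskip
\noindent\textbf{Reduction to two priors}

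\medskip
Call $t>0$ a \emph{gap} for a class of distributions if there are two priors $\Pi_+$ and $\Pi_-$ on parameters satisfying \eqref{eq:adm} such that:
\begin{itemize}
\item with $\Pi_\pm$-probability at least $15/16$, the distribution is in the class and $\pm\psi\ge t$;
\item the induced laws $P_+$ and $P_-$ of the sample are within $1/2$ in total variation.
\end{itemize}
For any estimator we then have $P_+(\widetilde\Delta\le0)+P_-(\widetilde\Delta>0)\ge1/2$, so one term is at least $1/4$. Thus, under some distribution in the class, $|\widetilde\Delta-\Delta^*|\ge t/6$ with probability at least $1/4-1/16>1/8$. The same argument applies to $\tau_q$, with $q(1-q)t/4$ in place of $t/6$. Applied to the midpoint of a $95\%$ interval, it shows that the length is at least $t/3$ with probability at least $1/8-1/20$. It therefore suffices to find a gap $t\ge c\rho$ for $\Pc(s,\eps)$.

\begin{lem}\label{lem:mm}
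Let $\omega=\ell r/16$, $0<\kappa\le\omega/2$, $\Omega=\exp(192\kappa/r)$ and $\mathcal K=\{\theta:\kappa\le|\theta|\le\omega\}$. There are two pairs of probability measures:
\begin{enumerate}
\item[(a)] $\lambda_0$ on $\mathcal K\cup\{0\}$ and $\lambda_1$ on $\mathcal K$, with $\lambda_0(\{0\})\ge1/\Omega$;
\item[(b)] $\nu_+$ and $\nu_-$ on $\mathcal K$, with $\pm\int\sgn\,d\nu_\pm\ge1/(3\Omega)$.
\end{enumerate}
Within each pair, the two mixture laws of $2m$ Bernoulli$(1/2+\theta)$ draws are within $1/(16K)$ in total variation.
\end{lem}

\noindent\textbf{Proof.} Let $H=\lceil2\ell\rceil\le3\ell$ and
\[
p^*(y)=\Ch_H\Big(\frac{\omega^2+\kappa^2-2y}{\omega^2-\kappa^2}\Big).
\]
There are points $y_0<\dots<y_H$ in $[\kappa^2,\omega^2]$ with $p^*(y_i)=(-1)^i$. The Lagrange weights for evaluation at zero, $l_i=\prod_{j\ne i}y_j/(y_j-y_i)$, have signs $(-1)^i$. Hence
\[
\sum_i|l_i|=p^*(0)\le\Big(\frac{\omega+\kappa}{\omega-\kappa}\Big)^H\le e^{4H\kappa/\omega}\le\Omega.
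\]
Let $\zeta$ be the signed measure with mass $l_i/2$ at each of $\pm\sqrt{y_i}$. It is supported on $\mathcal K$ and has total variation norm at most $\Omega$. It satisfies $\int p\,d\zeta=p(0)$ for every polynomial of degree at most $2H$. Thus $\delta_0+\zeta^-$ and $\zeta^+$ have the same mass, at most $\Omega$, and the same first $2H$ moments. Normalizing them gives $\lambda_0$ and $\lambda_1$.

For (b), let $p$ be an odd polynomial of degree at most $H$, and let $\delta=\max_{[\kappa,\omega]}|1-p|$. If $\delta\le1$, then $|1-p^2|\le3\delta$ on $\mathcal K$, so $1=\int(1-p^2)\,d\zeta\le3\delta\Omega$. The constant function $1$ is therefore at distance at least $1/(3\Omega)$ from these polynomials in $C[\kappa,\omega]$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[\kappa,\omega]$, of norm one, that annihilates them and satisfies $\int d\nu\ge1/(3\Omega)$. Let $\nu_+$ be the positive part of $\nu$ plus the reflection about zero of its negative part. Let $\nu_-$ be the reflection of $\nu_+$. These two measures have the same even moments, and their odd moments vanish up to order $H$. Also $\pm\int\sgn\,d\nu_\pm=\int d\nu$.

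Finally, take two laws on $[-\omega,\omega]$ whose moments $M_k$ and $M'_k$ agree for $k\le H$. Code the draws as $\xi_i=\pm1$. Their likelihood relative to fair coins is $\prod_i(1+2\theta\xi_i)$, and products of distinct $\xi_i$ are orthonormal under fair coins. The squared $L^2$ distance between the two mixture densities is thus
\[
\sum_{H<k\le2m}\binom{2m}k4^k(M_k-M_k')^2\le4\sum_{H<k\le2m}\Big(\frac{8em\omega^2}k\Big)^k\le4\sum_{H<k\le2m}16^{-k}.
\]
If $\ell=m$, the sum is empty. Otherwise $K=e^{\ell-1}$, and the total variation distance is at most $4^{-H}\le16^{-\ell}\le1/(16K)$. $_\Box$

\medskip
\noindent\textbf{Four constructions}

\medskip
In each construction, \eqref{eq:adm} holds and at least $K/5$ groups have $\theta_g=1/4$, so $\Theta\ge1/20\ge b$. Also $\sum_g|\theta_g|\le K/4$. Random parameters are drawn independently across groups.

\medskip
\emph{(i) Sampling error.} Let $\gamma=0$, and let $\lceil K/2\rceil$ groups have $\theta_g=a_g=0$. The others have $\theta_g=1/4$ and $a_g=\pm a$ under $\Pi_\pm$, where $a=1/(8\sqrt{Km})$. At most $Km$ observations have different laws under the two priors. Each contributes at most $\int(f_a-f_{-a})^2/f_{-a}\le2a^2$ to the Kullback--Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/8$. So $4a=1/\sqrt n$ is a gap.

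\medskip
\emph{(ii) Imperfect stability.} Suppose $\eps>0$, and let $\eps'=\min(\eps,1/4)$. Let $s$ groups have $\theta_g=\eps'$ and the others $\theta_g=1/4$. Set all $a_g=0$, and $\gamma=\mp\eps'/2$ under $\Pi_\pm$. Then $P_+=P_-$, and $2\eps'$ is a gap.

\medskip
\emph{(iii) Unknown signs.} Take $\kappa$ and $\Omega$ as in Lemma \ref{lem:mm}, and suppose that $k:=\lfloor K/4\rfloor\ge576\Omega^2$. Let $\gamma=0$, and let $\lceil K/2\rceil$ groups have $\theta_g=a_g=0$. Let $k$ groups have $a_g=\kappa/2$ and $\theta_g\sim\nu_\pm$ under $\Pi_\pm$. The others have $\theta_g=1/4$ and $a_g=0$.

Only the law of the period-1 treatments differs between the two priors, so the total variation distance is at most $1/16$. Over the $k$ random groups, $\pm\sum\sgn(\theta_g)$ has mean at least $k/(3\Omega)$ and variance at most $k$. By Chebyshev's inequality, it is at least $k/(6\Omega)$ with probability at least $15/16$. Since $k\ge K/5$, $\kappa/(15\Omega)$ is a gap.

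\medskip
\emph{(iv) Unknown controls.} Suppose that $K/s\ge640^2$, and let
\[
\kappa=r\min\{\ell/32,\ \log(K/s)/384\},
\]
so that $\Omega\le\sqrt{K/s}$. Take two disjoint sets $\mathcal G_+$ and $\mathcal G_-$ of $k=\lfloor K/5\rfloor$ groups each. Set $a_g=-\kappa/4$ on $\mathcal G_+$ and $a_g=\kappa/4$ on $\mathcal G_-$. The other groups have $\theta_g=1/4$ and $a_g=0$. Under $\Pi_\pm$, let $\gamma=\mp\kappa/4$, draw $\theta_g$ from $\lambda_0$ on $\mathcal G_\pm$, and draw it from $\lambda_1$ on $\mathcal G_\mp$.

Condition \eqref{eq:adm} holds because $a_g=\gamma$ on $\mathcal G_\pm$, while $|a_g-\gamma|=\kappa/2\le|\theta_g|/2$ on $\mathcal G_\mp$. As in (iii), the total variation distance is at most $1/16$. The number of stable groups is binomial, with mean at least $k/\Omega\ge\sqrt{Ks}/10\ge64s$. By Chebyshev's inequality, it is at least $s$ with probability at least $15/16$. Moreover,
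\[
\pm\sum_g\sgn(\theta_g)(a_g-\gamma)\ge(K-2k)\frac\kappa4-k\frac\kappa2\ge\frac{K\kappa}{20}.
\]
So $\kappa/5$ is a gap.

\medskip
\noindent\textbf{Conclusion}

\medskip
With $\kappa=r/192$ we have $\Omega=e$, and (iii) gives a gap $cr$ when $K$ exceeds an absolute constant. For smaller $K$, (i) gives a gap $cr$. If $K/s<640^2$, this is at least a constant times $r\log(eK/s)$.

If $K/s\ge640^2$, (iv) gives a gap $c\min\{\ell r,\,r\log(eK/s)\}$. Either $\ell=m$ and $\ell r=1$, or $\ell=\log(eK)\ge\log(eK/s)$. In all cases, therefore, there is a gap $c\min\{1,r\log(eK/s)\}$. The larger of this gap and that of (ii) is at least $c\rho$. $_\Box$

\subsection*{Theorem \ref{thm:sep}}

\textbf{Proof of 1}

\medskip
The estimator $\widehat\theta_g$ is an average of $2m$ independent variables in $[-1,1]$. By Hoeffding's inequality, $P(|\widehat\theta_g-\theta_g|\ge t)\le2e^{-mt^2}$. Group $g$ is correctly classified when $|\widehat\theta_g-\theta_g|<t\le\kappa/2$. A union bound gives the result.

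\medskip
\noindent\textbf{Proof of 2}

\medskip
Apply construction (iii) with $\kappa'=\ell r/800\ge\kappa$ in place of $\kappa$. Its distributions belong to $\Pc_\kappa$, and $\Omega=e^{0.24\ell}\le(eK)^{0.24}$. The condition $\lfloor K/4\rfloor\ge576\Omega^2$ therefore holds when $K$ exceeds an absolute constant. The resulting gap is
\[
\frac{\kappa'}{15\Omega}\ge cm^{-1/2}K^{-1/4}=\frac{2cK^{1/4}}{\sqrt n}.
\]
For smaller $K$, use construction (i), whose distributions also belong to $\Pc_\kappa$. $_\Box$

\end{document}
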